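# Sharp noise thresholds in a mean field model of feature learning

Claude

*Autonomous unpublished manuscript*

## Abstract

How much noise a neural network can tolerate while still learning features depends on its prior. Göring, Mingard, Nam and Louis studied this question for $k$-sparse parity in $d$ dimensions, using a mean-field (MF) theory of two-layer ReLU networks and its extension by automatic relevance determination (MF-ARD). Under a symmetry breaking hypothesis and a saddle-point ansatz, they found that ARD raises the critical noise variance by a factor of order $\sqrt d$. We analyse the same fixed point equations with neither the hypothesis nor the ansatz, and prove that at fixed width the gain is of order $d$. Plain MF has a sharp threshold $t_k/d$, with an explicit constant $t_k\sim1/(\pi k^2\log k)$. The MF-ARD threshold does not decay with $d$ and is asymptotic to $t_k/k$. We also determine when the symmetry breaking hypothesis holds, and the sharp threshold, of order $1/\log d$, below which the evidence selects a learning solution.

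## 1 Introduction

A network that learns a sparse parity has to single out $k$ of its $d$ inputs. Göring et al. (2025), abbreviated GMNL, describe this process by a self-consistent theory for one neuron. Their Theorem 4.1 places the onset of feature learning (FL), for infinite data, at noise variance

$$\kappa_c^2=\Theta\big((dk)^{-1/2}\big)\ \text{ for plain MF},\qquad \kappa_c^2=\Theta\big(k^{-1/2}\big)\ \text{ for MF-ARD}.$$

Their derivation keeps only the target mode and replaces the average over weights by its value at one vector. The MF-ARD statement also needs a hypothesis:

**(SB)** After $O(1)$ outer iterations, the second moment of every relevant weight exceeds that of every irrelevant weight by a constant independent of $d$.

### 1.1 Related work

Two lines of work bear on this problem. *(1) Statistical physics theories* describe FL as a first-order transition in which some neurons specialise (Rubin et al., 2024; Baglioni et al., 2026). Rubin et al. (2025) relate its location to large deviations of the prior. GMNL add the ARD prior of MacKay (1996) and Tipping (2001). The model reappears in Göring et al. (2026); our comparisons are with the 2025 paper. *(2) Rigorous results* include low-temperature concentration for mean-field Langevin dynamics on Gaussian index models (Shang et al., 2026), bounds on the correlation of a ReLU neuron with parity (Ardeshir et al., 2023), and large deviations for random projections of the cube (Johnston et al., 2021). To our knowledge, none of these works determines the thresholds of the MF or MF-ARD equations.

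Our **contributions** are:

- **An exact threshold for plain MF.** At fixed width it is $t_k/d$ (Theorem 4.1), which corrects the exponent found by GMNL. We prove their formula in a regime of growing width (Proposition 3.2).
- **An unconditional and larger gain from ARD.** Learning fixed points exist up to a dimension-free noise level, asymptotic to $t_k/k$. They can be reached from isotropic initialisation without knowing the support (Theorem 4.1).
- **Sharp selection thresholds.** At constant noise, (SB) holds below $t_k/d$ and fails above it. The evidence maximiser learns below an explicit threshold of order $1/\log d$ (Theorem 4.2).

## 2 Theory: An exact reduction of MF-ARD

### 2.1 The fixed point equations

The network is $f(x)=N^{-\gamma}\sum_{i=1}^Na_i\phi(w_i^\top x)$ with $\phi=\mathrm{ReLU}$. Inputs are uniform on $\{\pm1\}^d$. We write $\chi_A(x)=\prod_{j\in A}x_j$, and the target is $\chi_S$ with $S=\{1,\dots,k\}$. Following GMNL, we take infinite data and, as in their ARD update, $\sigma_w=1$.

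Throughout, $k\ge2$ is even. For odd $k\ge3$ every such network is orthogonal to $\chi_S$, because $\phi(z)=(z+|z|)/2$. Unless stated otherwise, $k$ and the positive parameters $N,\gamma,\sigma_a,\alpha_0$ are fixed as $d\to\infty$.

Let $J_A(w)=\mathbb E_x[\phi(w^\top x)\chi_A(x)]$ and $\Sigma(w)=\mathbb E_x[\phi(w^\top x)^2]=|w|^2/2$. We use the prior variances $\tau_j$, which are the reciprocals of the precisions $\rho_j$ of GMNL, and set

$$\beta=\frac1{2\kappa^2},\qquad b=\frac{\beta\sigma_a^2}{N^{2\gamma}},\qquad\lambda=\frac N{N+2\alpha_0}.$$

> **MF-ARD (the equations of GMNL).** One neuron has density proportional to $e^{-\mathcal S}$, where
> $$\mathcal S=\frac{a^2}{2\sigma_a^2}+\sum_j\frac{w_j^2}{2\tau_j}+\frac{\beta a^2\Sigma(w)}{N^{2\gamma}}-\frac{2\beta a}{N^\gamma}\Big(J_S(w)-\sum_Am_AJ_A(w)\Big).$$
> The order parameters satisfy
> $$m_A=N^{1-\gamma}\langle aJ_A\rangle\quad\text{for all }A\subseteq[d],\tag{1}$$
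> $$\tau_j=\frac{1-\lambda}d+\lambda\langle w_j^2\rangle\quad\text{for all }j.\tag{2}$$
> **Plain MF** is (1) with $\tau=\tau^0:=(1/d,\dots,1/d)$.

### 2.2 One mode suffices

Let $\mu_\tau=\mathcal N(0,\operatorname{diag}\tau)$, with expectation $\mathbb E_\tau$. Define

$$R(w)=\frac{2J_S(w)^2}{|w|^2},\qquad G(w)=\frac{b|w|^2}{1+b|w|^2}R(w),\qquad Q(w)=\frac1{\sqrt{1+b|w|^2}}.$$

For $u\ge0$, put $Z_\tau(u)=\mathbb E_\tau[Qe^{uG}]$, and let $\langle\cdot\rangle_{\tau,u}$ be the average under $Qe^{uG}\mu_\tau/Z_\tau(u)$. Finally, set

$$D_k=2^{1-k}\binom{k-2}{k/2-1},\qquad R_k=\frac{2D_k^2}k\sim\frac1{\pi k^2},\qquad m_\star=\frac{NR_k}{1+NR_k}.$$

**Lemma 2.1.** *For every $\tau\in(0,\infty)^d$, the system (1) has exactly one solution. It has $m_A=0$ for $A\ne S$. Its coefficient $m=m(\tau):=m_S$ lies in $[0,m_\star]$ and satisfies*

$$\frac m{1-m}=N\langle G\rangle_{\tau,u},\qquad u=\beta(1-m)^2.\tag{3}$$

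*Averages over $w$ are given by $\langle\cdot\rangle_\tau:=\langle\cdot\rangle_{\tau,u}$.*

*Proof.* See Appendix A.1. ∎

**Interpretation.** The mean predictor is $m\chi_S$, and its test error is $(1-m)^2$. The quantity $R(w)$ is the squared correlation of a neuron with the target. No choice of variances gives an overlap above $m_\star$.

### 2.3 Outer iteration and evidence

One outer iteration solves (1) and then applies (2):

$$\tau^{n+1}=T(\tau^n),\qquad T_j(\tau)=\frac{1-\lambda}d+\lambda\langle w_j^2\rangle_\tau.$$

Fixed points are ranked by the mean-field log-evidence

$$\mathcal F(\tau)=\Phi(\tau)-\alpha_0\sum_j\psi(d\tau_j),\qquad\Phi(\tau)=\min_m\big[\beta m^2+N\log Z_\tau(\beta(1-m)^2)\big].$$

Here $\psi(z)=\log z+1/z-1\ge0$ comes from the gamma hyperprior, written as a density for $\log\rho_j$. Stationarity in $m$ and $\tau$ gives (3) and (2).

## 3 Problem: The saddle-point ansatz misses an entropic cost

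GMNL evaluate the average in (3) at a multiple of $\mathbf 1_S$. This sets the irrelevant weights to zero, although under the prior they carry almost all of the norm. Heuristically, an aligned neuron gains at most $\beta R_k$ in log-weight, while its direction has prior probability $e^{-\Theta(d)}$. These balance at $\kappa^2\asymp1/d$. The same scale governs the fully interacting network.

**Proposition 3.1.** *Let $\mathcal E=\mathbb E_x(f-\chi_S)^2$. Draw $f$ from the posterior proportional to $e^{-\beta\mathcal E}$ times the prior $w_i\sim\mathcal N(0,I/d)$, $a_i\sim\mathcal N(0,\sigma_a^2)$. For each $\epsilon>0$, with probability tending to one, $\mathcal E\ge1-\epsilon$ if $d\kappa^2\to\infty$, and $\mathcal E\le1-R_k+\epsilon$ if $d\kappa^2\to0$.*

The ansatz becomes accurate when the width grows quickly enough, because aligned neurons then have large norm.

**Proposition 3.2.** *Suppose that $N^{2\gamma}/d\to\infty$ and $N^{1-\gamma}=O(d)$. If $\kappa^2=h\,\sigma_aD_kN^{-\gamma}/\sqrt{dk}$ with $h>0$ fixed, then plain MF has $m\to(1-h)_+$.*

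Both propositions are proved in Appendix A.7.

## 4 Sharp thresholds for feature learning

### 4.1 How MF-ARD replaces $d$ by $k$

The critical constant is given by a one-dimensional maximisation. With $\Psi(z)=(1+z)\log(1+z)$, define

$$H(s)=\frac1\pi\int_0^\infty\frac{\sin^k(s\xi)}{\xi^2}e^{-\xi^2/2}\,d\xi,\qquad t_k=\max_{s>0}\frac{2H(s)^2}{\Psi(ks^2)}.\tag{4}$$

Fix a maximiser $s_k$ and put $r_k=2H(s_k)^2/(1+ks_k^2)$. Numerically, $t_2\approx0.065$ and $t_4\approx0.0054$.

**Theorem 4.1.**

*(i) **Plain MF.** Let $\kappa^2=t/d$ and $d\to\infty$. If $t\ge t_k$, then $m\to0$. If $t<t_k$, then*

$$\min\Big\{1-\sqrt{t/t_k},\ \frac{Nr_k}{1+Nr_k}\Big\}\le\liminf m\le\limsup m\le1-\sqrt{t/t_k}.$$

*(ii) **MF-ARD.** There are $0<\kappa_-\le\kappa_+<\infty$ and $c>0$, independent of $d$, with the following properties.*

- *If $\kappa\ge\kappa_+$, every fixed point has $\max_j\tau_j\le2/d$ and $m=O(1/d)$.*
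- *If $\kappa\le\kappa_-$ is fixed and $d$ is large, there is a fixed point with $m\ge c$, with $\tau_j\ge c$ on $S$, and with $\tau_j=(1+o(1))/d$ off $S$.*
- *For such $\kappa$, start at $\tau^0$, perform two iterations at noise variance $t_k/(2d)$, and continue at noise variance $\kappa^2$. This sequence has limit points, and each is a fixed point of the kind just described.*

*(iii) **Dependence on $k$.** As $k\to\infty$, we have $t_k\sim1/(\pi k^2\log k)$, and one can take $\kappa_-^2\sim\kappa_+^2\sim t_k/k$.*

*Proof.* See Appendix A.6. ∎

Taking $d\to\infty$ and then $k\to\infty$, the critical noise is therefore

$$\kappa_c^2\sim\frac1{\pi k^2\log k}\times\begin{cases}1/d&\text{(plain MF)},\\[2pt]1/k&\text{(MF-ARD)}.\end{cases}$$

In plain MF, alignment costs about $\frac12\log k$ for each of the $d$ coordinates. With adapted variances, only the $k$ relevant coordinates pay this cost.

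### 4.2 Which fixed point is selected

**Theorem 4.2.** *Let $d\to\infty$.*

*(i) **Iteration from $\tau^0$ at constant noise.***

- *If $\kappa^2\ge t/d$ for a fixed $t>t_k$, then $d\tau_j^n\to1$, $d\langle w_j^2\rangle_{\tau^n}\to1$ and $m(\tau^n)\to0$, uniformly in $j$ and $n\ge0$. Thus (SB) fails at every iteration.*
- *If $\kappa^2=t/d$ for a fixed $t<t_k$, then (SB) holds at $n=0$, and $m(\tau^n)\to m_\star$ uniformly in $n\ge1$.*

*(ii) **Evidence maximisation.** The function $\mathcal F$ attains its maximum, and every maximiser $\tau^*$ is a fixed point. Put*

$$\kappa_{\rm ev}^2=\frac{m_\star}{2\alpha_0k\log d}.$$

*For fixed $\eta\in(0,1)$, we have $m(\tau^*)\to0$ if $\kappa^2\ge(1+\eta)\kappa_{\rm ev}^2$, and $m(\tau^*)\to m_\star$ if $\kappa^2\le(1-\eta)\kappa_{\rm ev}^2$.*

*Proof.* See Appendix A.6. ∎

Part (i) shows that the low-noise start in Theorem 4.1(ii) cannot be dropped. It also gives a precise form to a numerical observation of GMNL, that plain MF locates the onset of FL but understates its effect. The two theories share the onset $t_k/d$. Just below it, plain MF rises continuously as $1-\kappa/\kappa_c$, whereas MF-ARD jumps to $m_\star$.

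## 5 Conclusion

MF-ARD has three noise scales. Learning starts from isotropic initialisation below $t_k/d$, is preferred by the evidence below $m_\star/(2\alpha_0k\log d)$, and persists as a fixed point up to about $t_k/k$. Plain MF has only the first.

Several questions remain open. For fixed $k$ we bracket the last threshold between $\kappa_-$ and $\kappa_+$, and these match only as $k\to\infty$. The MF-ARD results are for fixed width, where the ceiling $m_\star$ decreases with $k$. Our iteration solves (1) exactly, so it idealises the particle algorithm of GMNL. We do not treat finite datasets.

## A Proofs

Write $\hat w=w/|w|$, and let $w_A$ be the restriction of $w$ to $A$. Positive constants $c,C$ never depend on $d$. We repeatedly use that $\log Z_\tau$ is convex and nondecreasing, with derivative $\langle G\rangle_{\tau,u}$. Jensen's inequality and $Q\le1$ give

$$\Big(1+b\sum_j\tau_j\Big)^{-1/2}\le Z_\tau(0)\le1.\tag{5}$$

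### A.1 Reduction to one mode

*Proof of Lemma 2.1.* By Cauchy–Schwarz, $(J_S-\sum_Am_AJ_A)^2$ is at most $\Sigma$ times a constant depending on $\{m_A\}$. The last two terms of $\mathcal S$ therefore have a sum bounded below, and

$$\Lambda(\{m_A\})=\beta\sum_Am_A^2+N\log\int e^{-\mathcal S}\,dw\,da$$

is finite. It is a positive definite quadratic plus a log-Laplace transform, so it is smooth and strongly convex. Its stationarity equations are (1), which thus have exactly one solution.

For $e\in\{\pm1\}^d$, substitute $w_j\mapsto e_jw_j$ and $a\mapsto\chi_S(e)a$. This shows that $\Lambda$ is invariant under $m_A\mapsto\chi_S(e)\chi_A(e)m_A$. By uniqueness, $m_A=0$ for $A\ne S$.

Integrating out $a$ leaves a density proportional to $Qe^{\beta(1-m)^2G}\mu_\tau$. The conditional mean of $a$ is $2\beta\sigma_a^2N^{-\gamma}(1-m)J_S/(1+b|w|^2)$. Inserting it in (1) gives (3). The bound $0\le G\le R_k$, proved in Lemma A.2(b), gives $m\in[0,m_\star]$. ∎

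In particular, $m(\tau)$ attains the minimum that defines $\Phi(\tau)$.

### A.2 The correlation of one neuron with the target

We use a Fourier representation followed by Hölder's inequality, in the manner of Haagerup (1981). Since $k\ge2$, the linear part of $\phi$ is orthogonal to $\chi_S$. From $|z|=\frac2\pi\int_0^\infty(1-\cos\xi z)\xi^{-2}d\xi$ we obtain

$$J_S(w)=\frac{(-1)^{k/2+1}}\pi\int_0^\infty\prod_{j\in S}\sin(\xi w_j)\prod_{j\notin S}\cos(\xi w_j)\,\frac{d\xi}{\xi^2}.\tag{6}$$

For even $n$, let $\omega_n=2^{-n}\binom n{n/2}$ be the mean of $\sin^n$ over a period. Then $\omega_k\le\omega_{k-2}=2D_k$. The identity $\sum_{l\in\mathbb Z}(z+l\pi)^{-2}=\sin^{-2}z$ gives

$$\frac1\pi\int_0^\infty\frac{\sin^kz}{z^2}\,dz=\frac1\pi\int_0^{\pi/2}\sin^{k-2}z\,dz=D_k.\tag{7}$$

**Lemma A.1.** *If $n\ge0$ is even and $g\ge0$ is nonincreasing, then $\int_0^\infty g\sin^n\le2\omega_n\int_0^\infty g$. In particular, $\mathbb E\sin^nX\le2\omega_n$ for every centred Gaussian $X$.*

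*Proof.* By the layer-cake formula it suffices to show $\int_0^z\sin^n\le2\omega_nz$. For $z\le\pi/2$, monotonicity bounds the integral by $\omega_nz$. For $z>\pi/2$, it is at most $\omega_n(z+\pi/2)$. ∎

**Lemma A.2.**

*(a) For $s>0$, $\;D_k(s-2)\le H(s)\le D_k\min\{s,2s^2\}$.*

*(b) For $|w|=1$ and $j\in S$,*

$$R(w)\le2w_j^2,\qquad R(w)\le R_k|w_S|^2,\qquad R(w)\le C\|w\|_\infty^2|w_S|^2.$$

*(c) Let $|w|=1$ and $0<\epsilon\le1$, and suppose $\sigma^2:=\sum_{j\notin S,\,|w_j|\le\epsilon}w_j^2>0$. Then*

$$R(w)\le6\epsilon+\min\Big\{t_k\log\frac1{\sigma^2},\ \frac{4R_k|w_S|^2}{k\sigma^2}\Big\}.$$

*Proof.* (a) We have $H(s)=\frac s\pi\int_0^\infty z^{-2}\sin^kz\;e^{-z^2/2s^2}dz$, so (7) gives $H(s)\le D_ks$. Using $z^{-2}\sin^kz\le\sin^{k-2}z$ and Lemma A.1 gives $H(s)\le4D_ks^2/\sqrt{2\pi}\le2D_ks^2$. The function $(1-e^{-z^2/2s^2})/z^2$ is decreasing, with integral $\sqrt{\pi/2}/s$. Hence Lemma A.1 gives $D_ks-H(s)\le\sqrt{2/\pi}\,\omega_k\le2D_k$.

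(b) Averaging over $x_j$ first gives $|J_S|\le|w_j|$, since $\phi$ is 1-Lipschitz. Next, (6), Hölder's inequality and (7) give

$$|J_S|\le D_k\prod_{j\in S}|w_j|^{1/k}\le D_k|w_S|/\sqrt k.$$

For the third bound put $\epsilon=\|w\|_\infty$. By the second bound we may assume $k\epsilon^2\le1/2$. Condition on $B=\sum_{j\notin S}w_jx_j$. If $|B|>k\epsilon$, then $\phi(w^\top x)$ is affine in $x_S$, so its correlation with $\chi_S$ vanishes. Otherwise that correlation is at most $|w_S|$ in absolute value. By the Berry–Esseen theorem, the distribution function of $B/|w_{S^c}|$ is within $\epsilon/|w_{S^c}|$ of the standard normal one. Since $|w_{S^c}|^2\ge1/2$, we get $\mathbb P(|B|\le k\epsilon)\le C\epsilon$.

(c) For $|z|\le\pi/2$ we have $|\cos z|\le e^{-z^2/2}$. Split (6) at $\xi=\pi/(2\epsilon)$ and apply Hölder's inequality to the first part. This gives

$$|J_S|\le\epsilon+\tilde J,\qquad\tilde J=\prod_{j\in S}\big(\sigma H(|w_j|/\sigma)\big)^{1/k}\le1.$$

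So $R\le6\epsilon+2\tilde J^2$. The function $\log\Psi(z)=\log(1+z)+\log\log(1+z)$ is concave. By (4), and since $\sigma^2+|w_S|^2\le1$,

$$2\tilde J^2\le t_k\sigma^2\prod_{j\in S}\Psi(kw_j^2/\sigma^2)^{1/k}\le t_k\sigma^2\Psi(|w_S|^2/\sigma^2)\le t_k\log\sigma^{-2}.$$

Part (a) also gives $\tilde J\le2D_k|w_S|^2/(k\sigma)$, which yields the other bound. ∎

By (a) and $\Psi(z)\ge z$, the ratio in (4) is at most $\min\{4R_ks^2,\ R_k/\log(1+ks^2)\}$. Its maximum is therefore attained. Splitting at $s=1/\log k$ bounds $t_k$ from above, and taking $s=\log k$ in (a) bounds it from below. The two bounds give

$$t_k\sim R_k/\log k\qquad(k\to\infty).\tag{8}$$

### A.3 Properties of the outer iteration

Part (b) of the next lemma is the ascent property of variational EM (Neal and Hinton, 1998).

**Lemma A.3.**

*(a) $-\frac N2\log(1+b\sum_j\tau_j)\le\Phi(\tau)\le\beta m(\tau)$.*

*(b) $\mathcal F(T(\tau))>\mathcal F(\tau)$ unless $T(\tau)=\tau$.*

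*(c) $\mathcal F$ attains its maximum, and every orbit of $T$ has limit points in $(0,\infty)^d$. All maximisers and all such limit points are fixed points.*

*Proof.* Let $m$ and $u$ be as in (3).

(a) The lower bound follows from (5). By convexity, $N\log Z_\tau(u)\le Nu\langle G\rangle_\tau=\beta m(1-m)$, which gives the upper bound.

(b) For any $\tau'$ and $u'$, Jensen's inequality gives

$$\log Z_{\tau'}(u')\ge\log Z_\tau(u)+(u'-u)\langle G\rangle_\tau+\langle\log(\mu_{\tau'}/\mu_\tau)\rangle_\tau.$$

By (3), the quadratic $m'^2+N\langle G\rangle_\tau(1-m')^2$ is minimised at $m'=m$. Hence $\Phi(\tau')\ge\Phi(\tau)+N\langle\log(\mu_{\tau'}/\mu_\tau)\rangle_\tau$. Adding the hyperprior terms, we obtain

$$\mathcal F(\tau')-\mathcal F(\tau)\ge\Big(\frac N2+\alpha_0\Big)\sum_j\big[g_j(\tau_j')-g_j(\tau_j)\big],\qquad g_j(z)=-\log z-\frac{T_j(\tau)}z.$$

The unique maximiser of $g_j$ is $T_j(\tau)$.

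(c) Both $\mathcal F$ and $T$ are continuous. By (a), the superlevel sets of $\mathcal F$ are compact in $(0,\infty)^d$. At a maximiser or a limit point we have $\mathcal F\circ T=\mathcal F$, so (b) applies. ∎

**Lemma A.4.** *For all $\tau$ and $u$,*

$$\big\langle|w|^2\,\big|\,\hat w\big\rangle_{\tau,u}\ge\frac{d-1}{\sum_j\hat w_j^2/\tau_j}.\tag{9}$$

*If $\min_j\tau_j\ge(1-\lambda)/d$, then $T_j(\tau)\ge c_1m(\tau)$ for $j\in S$, where $c_1=\lambda(1-\lambda)/(4N)$.*

*Proof.* Let $q=\sum_j\hat w_j^2/\tau_j$. Given $\hat w$, the radius $\varrho=|w|$ has density proportional to $\varrho^{d-2}e^{-q\varrho^2/2}$ times $\varrho Qe^{uG}$. The first factor, normalised, has second moment $(d-1)/q$. The second factor is nondecreasing in $\varrho$, so it can only raise that moment. This proves (9).

Now $G\le2\hat w_j^2$, (9) and (3) give $\langle w_j^2\rangle_\tau\ge\frac{1-\lambda}4\langle G\rangle_\tau\ge\frac{1-\lambda}{4N}m(\tau)$. ∎

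### A.4 When the data cannot move a neuron

Put $u_c=d/(2t_k)$ and $\mathcal C_\delta=\{\tau:\max_j\tau_j\le(1+\delta)\min_j\tau_j\}$, with $\mathcal C_\infty=(0,\infty)^d$. The split into large and small coordinates in part (a) below follows the idea of Johnston et al. (2021).

**Lemma A.5.** *Let $\eta\in(0,1)$.*

*(a) There is $\delta\in(0,1]$ such that $\sup_{\tau\in\mathcal C_\delta}\mathbb E_\tau e^{(1-\eta)u_cR}\to1$ as $d\to\infty$.*

*(b) If $U=(1-\eta)k\log k/(2R_k)$, then $\sup_{d\ge k}\sup_{\tau\in\mathcal C_\infty}\mathbb E_\tau e^{UR}\to1$ as $k\to\infty$.*

*Proof.* (a) Put $U=(1-\eta)u_c$ and $w_j=\sqrt{\tau_j}\,g_j$, with $g$ standard Gaussian. For each nonempty $A$, the ratio $|\hat w_A|^2/|\hat g_A|^2$ lies between $(1+\delta)^{-1}$ and $1+\delta\le2$.

**Step 1: Directions with no large coordinate.** By Lemma A.2(b), we can fix $\epsilon\in(0,1)$ so that $UR\le d|\hat g_S|^2/8$ on $E=\{\|\hat w\|_\infty\le\epsilon\}$. Jensen's inequality, conditional on $\hat g$, gives

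$$\mathbb Ee^{d|\hat g_S|^2/4}\le\mathbb Ee^{|g_S|^2/4}=2^{k/2}.$$

So $e^{UR}\mathbf 1_E$ is bounded in $L^2$. Moreover, $UR\le Cd\|\hat g\|_\infty^2|\hat g_S|^2\to0$ in probability. Therefore $\mathbb E_\tau[(e^{UR}-1)\mathbf 1_E]\to0$, uniformly in $\tau$.

**Step 2: The remaining directions.** Let $0<\epsilon'<\epsilon$, $A=S\cup\{j:|\hat w_j|>\epsilon'\}$ and $\sigma=|\hat w_{A^c}|$. Then $|A|\le k+\epsilon'^{-2}$, so $A$ takes polynomially many values. On $E^c$ we have $\sigma^2\le1-\epsilon^2$. With $q=(1-\eta/2)d$, Lemma A.2(c) gives

$$e^{UR}\le e^{3d\epsilon'/t_k}\sigma^{-(1-\eta)d}\le e^{3d\epsilon'/t_k}\,e^{-\eta\epsilon^2d/4}\,\sigma^{-q}.$$

For a fixed set $A$ of size $n$, the variable $|\hat g_{A^c}|^2$ is $\mathrm{Beta}(\frac{d-n}2,\frac n2)$. Thus

$$\mathbb E|\hat g_{A^c}|^{-q}=\frac{\Gamma(\frac d2)\,\Gamma(\frac{d-n-q}2)}{\Gamma(\frac{d-n}2)\,\Gamma(\frac{d-q}2)}\longrightarrow(2/\eta)^{n/2}.$$

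Summing over $A$, we find

$$\mathbb E_\tau[e^{UR}\mathbf 1_{E^c}]\le Cd^C\exp\Big[d\Big(\frac{3\epsilon'}{t_k}+\frac\delta2-\frac{\eta\epsilon^2}4\Big)\Big].$$

This tends to zero once $\epsilon'$ and $\delta$ are small enough.

(b) By (6), $\sqrt R\le\int\prod_{j=3}^k|\sin\xi w_j|\,\varpi(d\xi)$, where

$$\varpi(d\xi)=\frac{\sqrt2\,|\sin\xi w_1\sin\xi w_2|}{\pi\xi^2\sqrt{w_1^2+w_2^2}}\,d\xi.$$

Cauchy–Schwarz and (7) with $k=2$ show that $\varpi$ has mass at most $1/2$. Apply Jensen's inequality and then integrate over $w_3,\dots,w_k$, which are independent of $\varpi$. For integers $n\ge1$, Lemma A.1 gives

$$\mathbb E_\tau R^n\le(2\omega_{2n})^{k-2}\le(2/\sqrt n)^{k-2}.$$

Markov's inequality with $n=\lceil k/\log k\rceil$ gives $\mathbb P_\tau(R>k^{-4})\le\exp(-\frac k2\log k+O(k\log\log k))$. Since $R\le R_k$,

$$\mathbb E_\tau e^{UR}\le e^{Uk^{-4}}+\exp\Big(-\frac{\eta k}2\log k+O(k\log\log k)\Big).$$

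The right side tends to one, because $U=O(k^3\log k)$. ∎

**Lemma A.6.** *Let $p>1$, $U>0$ and $\delta\in(0,\infty]$. Suppose that $\mathbb E_\tau e^{pUR}\le1+\epsilon$ for all $\tau\in\mathcal C_\delta$. Then, for all $\tau\in\mathcal C_\delta$, $b>0$ and $u\le U$,*

$$\langle G\rangle_{\tau,u}\le\frac\epsilon{(p-1)U},\qquad\langle w_j^2\rangle_{\tau,u}\le(1+C_p\epsilon^{1/p})\tau_j,$$

*where $C_p$ depends only on $p$. If $\delta\le1$, then also $\langle w_j^2\rangle_{\tau,u}\ge(1-2/d)\tau_j/(1+\epsilon)$.*

*Proof.* We have $Q=\mathbb E_ze^{-bz^2|w|^2/2}$ for a standard normal $z$. So the law at $u=0$ is a mixture of Gaussians $\mu_{\tau'}$ with $\tau_j'=\tau_j/(1+bz^2\tau_j)$. These satisfy $\tau_j'\le\tau_j$ and $\tau'\in\mathcal C_\delta$. Hence

$$Z_\tau(pU)/Z_\tau(0)=\langle e^{pUG}\rangle_{\tau,0}\le1+\epsilon.$$

Convexity of $\log Z_\tau$ gives the first claim.

Put $X=e^{uG}-1\ge0$. Since $(1+X)^p\ge1+X^p$, we have $\langle X^p\rangle_{\tau,0}\le\epsilon$. The second claim follows from $\langle w_j^2\rangle_{\tau,u}\le\langle w_j^2(1+X)\rangle_{\tau,0}$ and Hölder's inequality.

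For the last claim, note that $\langle w_j^2\rangle_{\tau,u}\ge\langle w_j^2\rangle_{\tau,0}/(1+\epsilon)$. Gaussian integration by parts gives

$$\frac{\langle w_j^2\rangle_{\tau,0}}{\tau_j}=1-\Big\langle\frac{bw_j^2}{1+b|w|^2}\Big\rangle_{\tau,0}\ge1-\langle\hat w_j^2\rangle_{\tau,0}\ge1-\frac2d.\qquad∎$$

### A.5 When the data align a neuron

**Lemma A.7.** *Let $\nu$ be Gaussian with independent coordinates, mean $\ell\mathbf 1_S$ with $\ell>0$, and total variance $\sigma^2$. Put $V=k\ell^2+\sigma^2$. Then*

$$\log Z_\tau(u)\ge\frac{2u\sigma^2H(\ell/\sigma)^2}{b^{-1}+V}-\frac12\log(1+bV)-\mathrm{KL}(\nu\|\mu_\tau).$$

*Proof.* Jensen's inequality gives $\log Z_\tau(u)\ge u\mathbb E_\nu G+\mathbb E_\nu\log Q-\mathrm{KL}(\nu\|\mu_\tau)$ and $\mathbb E_\nu\log Q\ge-\frac12\log(1+bV)$. Averaging (6) gives $|\mathbb E_\nu J_S|=\sigma H(\ell/\sigma)$. Finally, $G=2J_S^2/(b^{-1}+|w|^2)$, so Cauchy–Schwarz gives $\mathbb E_\nu G\ge2(\mathbb E_\nu J_S)^2/(b^{-1}+V)$. ∎

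Call $\tau$ *two-level* if it equals $\tau_{\rm on}$ on $S$ and $\tau_{\rm off}$ off $S$. By permutation symmetry, $T$ preserves this form. Let $\mathcal B_\theta$ be the set of two-level vectors with

$$\tau_{\rm off}\ge(1-\lambda)/d,\qquad\tau_{\rm on}\ge\theta d\tau_{\rm off}.$$

**Lemma A.8.** *Let $\theta,\epsilon\in(0,1]$. There is $M$, depending only on $\theta,\epsilon,\lambda$, with the following property. Put $I_k=\frac k2\log k+Mk$. For $b\ge1$, $\tau\in\mathcal B_\theta$ and $u>0$,*

$$\log Z_\tau(u)\ge(1-\epsilon)R_ku-I_k-\tfrac12\log(b\tau_{\rm on}),\qquad\langle G\rangle_{\tau,u}\ge(1-\epsilon)R_k-\frac{I_k}u.$$

*Proof.* In Lemma A.7 take $\ell=L\sqrt{\tau_{\rm on}}$, with variances $\tau_{\rm on}/k$ on $S$ and $\tau_{\rm off}$ off $S$. Then $\sigma^2+b^{-1}\le K\tau_{\rm on}$, where $K=1+2/(\theta(1-\lambda))$.

For $L>2\sqrt K$, Lemma A.2(a) bounds the first term below by $uR_k(L-2\sqrt K)^2/(L^2+K)$. Choose $L$ so that this is at least $(1-\epsilon)R_ku$. The other terms satisfy

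$$1+bV\le b\tau_{\rm on}(kL^2+K),\qquad\mathrm{KL}=\tfrac k2\big(L^2+k^{-1}-1+\log k\big).$$

This proves the first claim. For $k\ge2$ we have

$$Z_\tau(0)\le\mathbb E_\tau(b|w_S|^2)^{-1/2}\le\sqrt{\pi/(2b\tau_{\rm on})}.\tag{10}$$

The second claim follows from $u\langle G\rangle_{\tau,u}\ge\log(Z_\tau(u)/Z_\tau(0))$, after increasing $M$. ∎

### A.6 The thresholds

**Proof of Theorem 4.1(i).** Use Lemma A.7 at $\tau^0$, with $\sigma^2=1/(1+ks_k^2)$, $\ell=s_k\sigma$, and all variances equal to $\sigma^2/d$. Then $V=1$ and $\mathrm{KL}=\frac d2\log(1+ks_k^2)=r_ku_c$. Since $\beta/b$ is constant, this and (5) give, uniformly in $u\le\beta=d/(2t)$,

$$\log Z_{\tau^0}(u)\ge r_k(u-u_c)_+-O(\log d).\tag{11}$$

Pass to a subsequence on which $m\to m_\infty$. Then $u/u_c\to z:=(1-m_\infty)^2t_k/t$.

If $z<1$, Lemmas A.5(a) and A.6 give $\langle G\rangle_{\tau^0}\to0$, so $m_\infty=0$. This settles $t\ge t_k$. For $t<t_k$ it forces $z\ge1$, which is the upper bound.

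If $z=1$, then $m_\infty=1-\sqrt{t/t_k}$. If $z>1$, put $u'=(1-\eta)u_c$. Convexity, (11) and Lemma A.5(a) give

$$\langle G\rangle_{\tau^0}\ge\frac{\log Z_{\tau^0}(u)-\log Z_{\tau^0}(u')}{u-u'}\ge r_k\frac{z-1}{z-1+\eta}-o(1).$$

Letting $\eta\to0$ and using (3), we get $m_\infty\ge Nr_k/(1+Nr_k)$. ∎

**Proof of Theorem 4.2(i).**

**Step 1: Above the threshold.** Take $U=d/(2t)\ge\beta$ and $1<p<t/t_k$. By Lemmas A.5(a) and A.6, there is $\delta\in(0,1]$ such that $m(\tau)=o(1)$ and $\langle w_j^2\rangle_\tau=(1+o(1))\tau_j$ uniformly on $\mathcal C_\delta$. The box $\max_j|d\tau_j-1|\le\delta/3$ lies in $\mathcal C_\delta$. On it,

$$|dT_j(\tau)-1|\le\lambda|d\tau_j-1|+o(1).$$

Since $\lambda<1$, induction keeps the orbit in the box and gives $\sup_{n,j}|d\tau_j^n-1|\to0$.

**Step 2: Below the threshold.** Now $\beta/u_c=t_k/t>1$, so (11) gives $\mathcal F(\tau^0)=\Phi(\tau^0)\ge cd$. By Lemma A.3, for every $n$,

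$$\beta m(\tau^n)-\alpha_0(d-k)\psi(d\tau_{\rm off}^n)\ge cd.$$

Hence $m(\tau^n)\ge c$ and $d\tau_{\rm off}^n\le C$. Lemma A.4 then gives $\tau_{\rm on}^n\ge c$ for $n\ge1$. By the definition of $T$, these bounds for $\tau^1$ are (SB) at $n=0$.

They also give $\tau^n\in\mathcal B_\theta$ for all $n\ge1$, with a fixed $\theta$. Since $u\ge\beta(1-m_\star)^2\to\infty$, Lemma A.8 gives $\langle G\rangle_{\tau^n}\to R_k$. So $m(\tau^n)\to m_\star$, uniformly in $n\ge1$. ∎

We record one consequence of Step 2. Since $G\le R_k|\hat w_S|^2$, we have $|\hat w_{S^c}|\to0$ in probability under $\langle\cdot\rangle_{\tau^1}$. The denominator in (9) is at most $C+Cd|\hat w_{S^c}|^2$, so $\langle|w_S|^2\rangle_{\tau^1}\to\infty$. As $d\tau_{\rm off}^2\le C$, the second iterate satisfies

$$\tau^2\in\mathcal B_1\quad\text{for all large }d.\tag{12}$$

**Proof of Theorem 4.1(ii) and (iii).**

**Step 1: No learning at large noise.** Given $p>1$, choose $\epsilon>0$ with $\lambda(1+C_p\epsilon^{1/p})\le(1+\lambda)/2$. Suppose that

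$$\mathbb E_\tau e^{p\beta R}\le1+\epsilon\quad\text{for all }\tau.\tag{13}$$

By Lemma A.6, $T_j(\tau)\le(1-\lambda)/d+(1+\lambda)\tau_j/2$. Every fixed point then has $\tau_j\le2/d$, and Lemma A.4 gives $m\le2/(c_1d)$.

Since $R\le1$, condition (13) holds with $p=2$ for all sufficiently large $\kappa$. This provides $\kappa_+$ for every $k$. With $p=1+\eta$, Lemma A.5(b) shows that (13) also holds when $k$ is large and

$$\kappa^2\ge\frac{R_k}{(1-\eta)k\log k}.\tag{14}$$

**Step 2: Positive overlap at small noise.** Fix $\eta\in(0,1)$ and $\theta=\lambda\eta/22$. Take $I_k$ from Lemma A.8 with $\epsilon=\eta/2$, and define

$$\kappa_-^2=\min\Big\{\frac{\sigma_a^2}{2N^{2\gamma}},\ \frac{(1-\eta)(1-m_\star)^2R_k}{2I_k}\Big\}.\tag{15}$$

For $\kappa\le\kappa_-$ we have $b\ge1$ and $u\ge I_k/((1-\eta)R_k)$. Thus

$$\langle G\rangle_\tau\ge\eta R_k/2\quad\text{for all }\tau\in\mathcal B_\theta.\tag{16}$$

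**Step 3: Invariance of $\mathcal B_\theta$.** Fix such a $\kappa$, and let $\tau\in\mathcal B_\theta$. Integrate out $w_S$, using $e^{uG}\le e^\beta$, $Q\le(b|w_S|^2)^{-1/2}$, (5) and (10). The law of $w_{S^c}$ then has density at most $e^\beta\sqrt{\pi(k+K)/2}$ with respect to $\mathcal N(0,\tau_{\rm off}I)$, with $K$ as in Lemma A.8.

This bound depends on neither $d$ nor $\tau$. Uniformly on $\mathcal B_\theta$, we therefore have

$$\frac{|w_{S^c}|^2}{d\tau_{\rm off}}\to1\quad\text{and}\quad\frac{\|w_{S^c}\|_\infty}{|w_{S^c}|}\to0\qquad\text{in }L^1.$$

In particular, for large $d$,

$$T_{\rm off}(\tau)=\frac{1-\lambda}d+\lambda(1+o(1))\tau_{\rm off}\le2\tau_{\rm off}.\tag{17}$$

Lemma A.2(c), applied to $\hat w$ with $\epsilon=\|\hat w_{S^c}\|_\infty$, gives

$$G\le\frac{6\|w_{S^c}\|_\infty}{|w_{S^c}|}+\frac{4R_k|w_S|^2}{k|w_{S^c}|^2}.$$

Use this where $|w_{S^c}|^2\ge\frac45d\tau_{\rm off}$, and use $G\le1$ elsewhere. For $j\in S$, (16) yields

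$$\frac{\eta R_k}2\le o(1)+\frac{5R_k\langle w_j^2\rangle_\tau}{d\tau_{\rm off}}.$$

For large $d$, it follows that $T_{\rm on}(\tau)\ge\lambda\eta d\tau_{\rm off}/11\ge\theta dT_{\rm off}(\tau)$. So $T(\mathcal B_\theta)\subseteq\mathcal B_\theta$.

**Step 4: The fixed point.** By (12), the two initial iterations end in $\mathcal B_\theta$. The rest of the sequence stays in this closed set. By Lemma A.3(c) it has limit points, and all are fixed points. Each has $\tau_{\rm on}\ge\theta(1-\lambda)$. Each also has $m\ge c$ by (16), and $d\tau_{\rm off}=1+o(1)$ by (17). This proves (ii).

**Step 5: Large $k$.** For fixed $\eta$, we have $m_\star\to0$ and $2I_k\sim k\log k$ as $k\to\infty$. Let $\eta\to0$ sufficiently slowly in (14) and (15). Then $\kappa_\pm^2\sim R_k/(k\log k)$, and (8) gives (iii). ∎

**Proof of Theorem 4.2(ii).** The first sentence is Lemma A.3(c). Put $m^*=m(\tau^*)$, which is positive by (3). Lemma A.4 gives $\tau_j^*\ge c_1m^*$ on $S$. Since $\psi(z)\ge\log z-1$, Lemma A.3(a) gives

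$$\mathcal F(\tau^*)\le\beta m^*-\alpha_0k\log(dm^*)+C.\tag{18}$$

Suppose $\kappa^2\ge(1+\eta)\kappa_{\rm ev}^2$. Then $\beta m^*\le\alpha_0k\log d/(1+\eta)$. Also, $\mathcal F(\tau^*)\ge\mathcal F(\tau^0)\ge-O(\log\log d)$ by Lemma A.3(a). So (18) gives $m^*\le d^{-\eta/(1+\eta)+o(1)}\to0$.

Suppose $\kappa^2\le(1-\eta)\kappa_{\rm ev}^2$, so that $\alpha_0k\log d\le(1-\eta)\beta m_\star$. Apply Lemma A.8 with $\tau_{\rm on}=1$, $\tau_{\rm off}=1/d$ and arbitrarily small $\epsilon$. Since $\min_m[m^2+q(1-m)^2]=q/(1+q)$, we obtain

$$\mathcal F(\tau^*)\ge(1-o(1))\beta m_\star-\alpha_0k\log d\ge c\beta.\tag{19}$$

Lemma A.3(a) now gives $m^*\ge c$. Comparing (18) with (19) then gives $\beta m^*\ge(1-o(1))\beta m_\star-C$. Hence $m^*\to m_\star$. ∎

### A.7 The interacting posterior and wide networks

**Proof of Proposition 3.1.** We compare posterior and prior probabilities, as in Rubin et al. (2025). Put $v_i=N^{-\gamma}a_i|w_i|$ and fix $\delta>0$. Outside an event of prior probability at most $Ce^{-cd}$, we have $|\hat w_{i1}|\le\delta$ for all $i$ and $|\hat w_i^\top\hat w_{i'}|\le1/(2N)$ for all $i\ne i'$.

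The odd part of $f$ is $\frac12\sum_iv_i\hat w_i^\top x$. Outside the exceptional event, this gives $\|f\|_{L^2}^2\ge|v|^2/8$. By Lemma A.2(b),

$$|\mathbb E_x[f\chi_S]|\le\delta\sqrt N|v|\le\delta\sqrt{8N}\,\|f\|_{L^2},$$

so $\mathcal E\ge1-8N\delta^2$. The prior mean of $\mathcal E$ is bounded, so by Jensen's inequality the normalising constant is at least $e^{-C\beta}$. The exceptional event thus has posterior probability at most $Ce^{C\beta-cd}$. This proves the first claim.

Conversely, one neuron with $w_1=\mathbf 1_S/\sqrt k$ and a suitable fixed $a_1$ has error $1-R_k$, by (6) and (7). Require $(w_1,a_1)$ to lie in a small fixed ball around this point. For $i\ge2$, require $|w_i|\le2$ and $|a_i|$ small. This event has prior probability at least $e^{-Cd}$, and on it $\mathcal E\le1-R_k+\epsilon/2$. The posterior probability of $\mathcal E>1-R_k+\epsilon$ is therefore at most $e^{Cd-\beta\epsilon/2}$. ∎

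**Proof of Proposition 3.2.** Here $b\asymp\sqrt d\,N^{-\gamma}\to0$. Pass to a subsequence on which $m\to m_\infty$. Then $2ubR_k/d\to z:=(1-m_\infty)^2/h^2$.

Suppose $z<1$. By Lemma A.2(b), $uG\le ubR_k|w_S|^2$, so $e^{uG}$ is bounded in $L^p(\mu_{\tau^0})$ for some $p>1$. The same lemma gives $G\le Cb\|\hat w\|_\infty^2|w_S|^2$. By Hölder's inequality and (5),

$$N\langle G\rangle_{\tau^0}=O(Nb\,d^{-2}\log d)=O(N^{1-\gamma}d^{-3/2}\log d)\to0.$$

So $m_\infty=0$.

Suppose $z>1$. Use Lemma A.7 with variances $1/d$ and $k\ell^2=\epsilon/b$. Then $\mathrm{KL}=d\epsilon/(2b)$, and Lemma A.2(a) gives

$$\langle G\rangle_{\tau^0}\ge\frac{\log Z_{\tau^0}(u)}u\ge\epsilon R_k\Big(\frac1{1+\epsilon}-\frac1z\Big)-o(1).$$

For small $\epsilon$ this is bounded away from zero. Since $N\to\infty$, (3) gives $m_\infty=1$, which contradicts $z>1$.

Thus either $z=1$, or $z<1$ and $m_\infty=0$. In both cases $m_\infty=(1-h)_+$. ∎
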